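\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{No Low-Memory Algorithm Beats Corrected EM\\ for Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expectation-Maximization (EM) algorithm fits a mixture of Gaussians by sweeping over the data without storing it. We determine the exact error that algorithms of this kind can reach. Consider $n\sim\alpha d$ samples from a mixture of a fixed number of Gaussians in $\R^d$, with arbitrary weights, a known common covariance, and means in a random orientation. For every fixed $T$ we compute the smallest asymptotic error of any algorithm with $T$ passes, $o(d^2)$ bits of memory and unlimited time. It is given by a delay equation, and it is attained with $O(d\log d)$ bits by incremental EM with the correction terms of approximate message passing. For a growing number of passes we show that no algorithm improves on the message passing fixed point unless the product of passes and memory is $\Omega(d^2)$. The conjectured hard phase of Gaussian clustering is thus unconditionally hard for all such algorithms. As an illustration, we give a mixture of two Gaussians for which $O(d^2)$ bits suffice to find the means with $1\%$ error, while with the same samples and $o(d^2)$ bits nothing can be learned about their direction.
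\end{abstract}

\section{Introduction}

The \emph{Expectation-Maximization (EM) algorithm} \cite{DLR77} is the standard method for fitting a mixture of Gaussians. When the weights and the covariance are known, it repeats two steps:
\begin{itemize}
\item (E-step) Compute the posterior of the label of each sample under the current means.
\item (M-step) Replace each mean by the average of the samples, weighted by these posteriors.
\end{itemize}
Daskalakis, Tzamos and Zampetakis \cite{DTZ17} proved that this iteration converges globally for a balanced mixture of two Gaussians. In one dimension, at unit signal-to-noise ratio, ten steps suffice. In $d$ dimensions, after a bootstrapping phase of $O(\log d)$ steps, the error is optimal up to logarithmic factors.

Much of the appeal of such a guarantee is that a step of EM is one pass over the data, during which only $O(d)$ numbers are kept. This raises a question about all methods with the same virtue. \emph{How accurately can a mixture be learned in ten passes, or in $T$ passes, by an algorithm that cannot store its input?} Beyond two balanced components there is reason to expect an answer far from the statistical limit. Lesieur et al.\ \cite{LDB+16} predicted a \emph{hard phase}, in which the samples determine the means but message passing, and conjecturally every efficient algorithm, fails to find them.

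We answer the question exactly. Fix $k$ and a known, finitely supported distribution $\nu$ on $\R^k$. The unknown is a matrix $\Theta\in\R^{d\times k}$ with independent $\N(0,1)$ entries, and the samples are
\begin{equation}\label{eq:model}
x_i=\frac{\Theta z_i}{\sqrt d}+g_i,\qquad z_i\sim\nu,\quad g_i\sim\N(0,I_d),\qquad i=1,\dots,n,
\end{equation}
where $\Theta$, the labels $z_i$ and the noises $g_i$ are independent, and $n/d\to\alpha\in(0,\infty)$. The matrix $\Theta/\sqrt d$ is nearly an isometry. So $\nu$ fixes the weights and relative positions of the components, and only their orientation is random. Any known common covariance reduces to the identity by whitening, with errors then measured in Mahalanobis distance. To allow warm starts, the algorithm also receives a \emph{hint} $Y_0=\sqrt\delta\,\Theta+N_0$, where $N_0$ is an independent standard Gaussian matrix. The case $\delta=0$ is a cold start.

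An algorithm with $T$ passes and $S$ bits reads $x_1,\dots,x_n$ in order, $T$ times. After each sample it replaces its state in $\{0,1\}^S$ by an arbitrary measurable function of the state, the sample, the time, the hint and a random string. The output is computed from the last state, the hint and the random string.

\paragraph{Analysis of a Fixed Number of Passes.}
For a positive semidefinite $k\times k$ matrix $Q$, let $F(Q)$ be the second moment matrix of the posterior mean of $z\sim\nu$ given $Q^{1/2}z+g$, where $g\sim\N(0,I_k)$. Put
\[
q(B)=I-(I+B)^{-1},\qquad \Psi(B)=F(q(B)),
\]
and let $B(\cdot)$ solve the delay equation
\begin{equation}\label{eq:delay}
B(\tau)=\delta I+\alpha\int_{(\tau-1)_+}^{\tau}\Psi(B(u))\,du .
\end{equation}

\begin{inftheorem}[Optimal Error in $T$ Passes]
Among all algorithms with $T$ passes and $o(d^2)$ bits, the smallest achievable limit of $(\Theta-\hat\Theta)^\top(\Theta-\hat\Theta)/d$ is $(I+B(T))^{-1}$. A corrected form of incremental EM comes arbitrarily close to it with $O(d\log d)$ bits.
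\end{inftheorem}

The lower bound is Theorem~\ref{thm:lower}(a) in Section~\ref{sec:multi}, and the upper bound is Theorem~\ref{thm:upper} in Section~\ref{sec:em}. The algorithm is an instance of approximate message passing (AMP), and its analysis is an application of known results. Our contribution is the lower bound.

\paragraph{Analysis of Many Passes.}
As $T$ grows, $B(T)$ tends to the least solution $B^\infty_\delta$ of the AMP fixed point equation $B=\delta I+\alpha\Psi(B)$. Let $B^*_\delta=\lim_{\delta'\downarrow\delta}B^\infty_{\delta'}$ be the fixed point reached after an infinitesimal push. The two agree for all but countably many $\delta$.

\begin{inftheorem}[The Hard Phase]
No algorithm with $T\cdot S=o(d^2)$ has error below $(I+B^*_\delta)^{-1}$. In particular, for a centered mixture and a cold start, such algorithms learn nothing below the spectral threshold, even where exhaustive search is nearly exact.
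\end{inftheorem}

This is Theorem~\ref{thm:lower}(b), whose consequences are drawn in Section~\ref{sec:gap}. With the memory of EM it allows $o(d/\log d)$ passes. It covers EM, $k$-means and gradient methods with any initialization, restarts or overparametrization that fit the budget. It says nothing about polynomial-time algorithms that store the data.

The proof in \cite{DTZ17} studies the sensitivity of the EM update to the true means. We study the sensitivity to the true means of the \emph{likelihood of the memory states} of an arbitrary algorithm. The samples are cut into small blocks, and the sensitivity is a sum of nearly orthogonal contributions, one per block. If the contribution of a block were large, a very noisy copy of it would predict the labels in that block. On the other hand, $o(d^2)$ bits say so little about a typical sample that the sample looks like a random direction to the posterior of $\Theta$. Its label is then seen through a Gaussian channel, which limits how well it can be predicted. The resulting inequality fails only with exponentially small probability, so it holds at all times at once. This matters because $\Psi$ need not be concave, and a bound in expectation would not exclude rare jumps across the hard phase.

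\paragraph{Related Work on Learning Mixtures with Limited Resources.}
Local convergence of EM for two Gaussians was shown in \cite{BWY17}, and global convergence in \cite{DTZ17,XHM16}. Wu and Zhou \cite{WZ21} removed sample splitting and restarts. Incremental EM is due to Neal and Hinton \cite{NH98}.

The statistical limit for \eqref{eq:model} was predicted in \cite{LDB+16} and established by Miolane \cite{Mio17}. Banks et al.\ \cite{BMV+18} proved that exhaustive search can succeed below the spectral threshold. AMP on a stream of mini-batches was studied in \cite{MKTZ17}. Optimality of AMP for low-rank estimation is known within restricted classes. Celentano, Montanari and Wu \cite{CMW20} and Montanari and Wu \cite{MW22a} treat first order methods with a constant number of Lipschitz iterations. Montanari and Wein \cite{MW22b} treat polynomials of constant degree, and Fu, Jones, Sohn and Wein \cite{FJSW26} reach sublinear degree. We make no assumption on the form of the algorithm.

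Memory lower bounds for learning go back to \cite{SVW16,Raz16}. Closest to our setting, Dudeja and Hsu \cite{DH24} bound the product of samples, passes and memory for tensor PCA and non-Gaussian component analysis, including certain Gaussian mixtures. Garg et al.\ \cite{GHPS26} treat planted structures such as sparse PCA, and \cite{MST26} studies one-pass tradeoffs for problems that include Gaussian mixtures. We know of no earlier memory bound that identifies the exact error or the boundary of the hard phase for \eqref{eq:model}.

Several of our tools are borrowed. Passing from memory to communication is standard; see \cite{DH24}. Barnes, Han and \"Ozg\"ur \cite{BHO20} write the score of a transcript as a conditional expectation and apply the van Trees inequality, of which Lemma~\ref{lem:vt} is a pointwise form. The use of a weak Gaussian observation to decorrelate a posterior is from \cite{Eld20,EM22}. Lemma~\ref{lem:clt} combines the conditional central limit theorem of \cite{Sud78,DF84} with Talagrand's transport inequality \cite{Tal96}.

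\section{Preliminary Observations}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. Let $R\ge1$ bound $\norm z$ on the support of $\nu$, and let $\Lambda=\E zz^\top$. The letter $C$ denotes constants that depend only on $\nu,\alpha,\delta$.

\paragraph{The recursion.}
The observation $Q^{1/2}z+g$ has the sufficient statistic $a=Qz+Q^{1/2}g$, and
\[
\eta_Q(a):=\E[z\mid a]=\frac{\sum_z\nu(z)\,z\,e^{\ip za-z^\top Qz/2}}{\sum_z\nu(z)\,e^{\ip za-z^\top Qz/2}},\qquad F(Q)=\E\,\eta_Q(a)\eta_Q(a)^\top .
\]
Clearly $0\preceq F\preceq R^2I$. The map $F$ is monotone in the semidefinite order, because an observation at level $Q+D$ is equivalent to two independent observations at levels $Q$ and $D$. It is Lipschitz by Gaussian interpolation, since $\eta_Q(a)$ and its first two derivatives in $(a,Q)$ are bounded. Call its Lipschitz constant $L$. The map $q$ is monotone and $1$-Lipschitz, so $\Psi$ is monotone and $L$-Lipschitz.

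Hence \eqref{eq:delay} has a unique continuous solution. Also, the iteration $B\mapsto\delta I+\alpha\Psi(B)$ started at $\delta I$ increases to a least fixed point $B^\infty_\delta$. This fixed point is monotone in $\delta$, so it has only countably many discontinuities.

For an integer $m\ge\alpha$ put $s=\alpha/m$, and define
\begin{equation}\label{eq:rec}
\beta^{\delta}_t=\delta I+s\sum_{u=(t-m)_+}^{t-1}\Psi(\beta^\delta_u),\qquad t\ge0 .
\end{equation}
For all $\delta'\ge0$,
\begin{equation}\label{eq:reclimit}
\beta^{\delta'}_t\preceq B^\infty_{\delta'},\qquad \norm{\beta^{\delta'}_{mT}-B(T)}\le\bigl(|\delta'-\delta|+C/m\bigr)e^{\alpha LT}.
\end{equation}
The first bound follows by induction. The second follows from Gronwall's inequality, since $e_t=\norm{\beta_t^{\delta'}-B(t/m)}$ satisfies $e_t\le|\delta'-\delta|+C/m+sL\sum_{u<t}e_u$. In particular $B(\tau)\preceq B^\infty_\delta$. By induction $B(\tau)$ dominates the $\ell$-th iterate of the fixed point iteration for $\tau\ge\ell$, so $B(T)\to B^\infty_\delta$.

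\paragraph{Protocols and their sensitivity.}
Split the samples into $m$ consecutive blocks whose sizes differ by at most one. Stacking samples, labels and noises as rows, block $j$ is $X_j=Z_j\Theta^\top/\sqrt d+G_j$.

A \emph{protocol of length $\ell$} starts with the hint on a blackboard and makes $\ell$ steps. In each step one block, determined by the blackboard, appends a bit that is a function of its samples and the blackboard. The \emph{transcript} $\Pi$ is the final blackboard, including the hint. Given the hint, the inputs that produce a given transcript form a product set $A_1\times\dots\times A_m$, and $A_j$ changes only when block $j$ writes. Therefore, given $(\Theta,\Pi)$, the pairs $(Z_j,G_j)$ are independent, and each has its law given $\Theta$ conditioned on $X_j\in A_j$.

Set $\Gamma_0=\sqrt\delta N_0$ and $\Gamma_j=G_j^\top Z_j/\sqrt d$ for $j\ge1$. Define
\[
U_j=\E[\Gamma_j\mid\Theta,\Pi],\qquad U=\sum_{j=0}^mU_j,\qquad J_j=\frac{U_j^\top U_j}{d},\qquad J=\delta I+\sum_{j=1}^mJ_j .
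\]
The \emph{sensitivity} $U\in\R^{d\times k}$ is the gradient in $\Theta$ of the log-likelihood of $\Pi$. For $j\ge1$, the matrix $U_j$ is zero until block $j$ first writes, and it changes only when block $j$ writes. The matrices $J_j$ and $J$ are random.

We write $V\approx V'$ if for each $\eps>0$ we have $\Prob(\norm{V-V'}>\eps)\le e^{-\Omega(d)}$, uniformly over protocols with $m$ blocks.

\begin{lemma}\label{lem:typ}
We have $\Theta^\top\Theta/d\approx I$, $U^\top U/d\approx J$, and $\Theta^\top U_j/d\approx0$ for all $j$. For $j\ge1$,
\[
\tr J_j\le\E\bigl[\norm{\Gamma_j}_F^2\mid\Theta,\Pi\bigr]/d\approx s\tr\Lambda\le sR^2 .
\]
\end{lemma}

\begin{proof}
Given the labels, the $d$ rows of $(\Theta,\Gamma_0,\dots,\Gamma_m)$ are independent centered Gaussians. Their covariance is bounded and block diagonal, with blocks $I$, $\delta I$ and $Z_j^\top Z_j/d\approx s\Lambda$. By Bernstein's inequality their empirical second moment matrix $V$ satisfies $V\approx V_0:=\mathrm{diag}(I,\delta I,s\Lambda,\dots,s\Lambda)$. As $\E\norm V^2$ is bounded, Cauchy--Schwarz gives $\E(\norm{V-V_0}-\eps)_+\le e^{-\Omega(d)}$. Markov's inequality then gives $\E[V\mid\Theta,\Pi]\approx V_0$. Finally, $U_j^\top U_l=\E[\Gamma_j^\top\Gamma_l\mid\Theta,\Pi]$ for $j\ne l$ by conditional independence, and the bound on $\tr J_j$ is Jensen's inequality.
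\end{proof}

The next lemma turns a bound on sensitivity into a bound on accuracy. Let $K=1+\delta+2\alpha R^2$, and let $d$ be large enough that $n\le2\alpha d$.

\begin{lemma}\label{lem:vt}
(a) Let $P$ be an orthogonal projection of $\R^d$ of rank at most $r$ that is a function of $\Pi$, and let $W=U-\Theta$. Then
\[
\E\exp\bigl(\norm{PW}_F^2/4K\bigr)\le2^{kr/2}.
\]
The same holds if $P$ is a function of $(\Pi,X_j,Z_j)$ and $W=U-\Theta+\Gamma_j-U_j$.

(b) Let $\gamma=\norm{\Theta^\top\Theta/d-I}+\norm{\Theta^\top U/d}+\norm{U^\top U/d-J}$. Every $M\in\R^{d\times k}$ satisfies
\[
\frac{(\Theta-M)^\top(\Theta-M)}d\succeq(I+J)^{-1}-\Bigl(4\gamma+\frac{2\norm{M^\top(\Theta-U)}}{d}\Bigr)I .
\]
\end{lemma}

\begin{proof}
(a) Let $\mathcal F$ be the observed variables, $\Pi$ or $(\Pi,X_j,Z_j)$, and let $p$ be the density of $\Theta$ given $\mathcal F$. In both cases $W=\E[\sum_l\Gamma_l-\Theta\mid\Theta,\mathcal F]$. Replacing $\Theta$ by $\Theta+H$ multiplies the joint density of $\Theta$, the hint, the labels and the samples by
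\[
\exp\Bigl(\Bigl\langle H,\sum_l\Gamma_l-\Theta\Bigr\rangle-\frac{1+\delta}2\norm H_F^2-\frac1{2d}\sum_{i=1}^n\norm{Hz_i}^2\Bigr).
\]
The conditional expectation of this factor given $(\Theta,\mathcal F)$ is $p(\Theta+H)/p(\Theta)$. By Jensen's inequality this ratio is at least $\exp(\ip HW-K\norm H_F^2/2)$. Integrating against $p$ gives $\E[e^{\ip HW}\mid\mathcal F]\le e^{K\norm H_F^2/2}$. Now take $H=PN/\sqrt{2K}$ and average over a standard Gaussian matrix $N$.

(b) Put $D=\Theta-U$. Then $(\Theta-M)^\top D/d$ is within $\gamma+\norm{M^\top D}/d$ of $I$, and $D^\top D/d$ is within $2\gamma$ of $I+J$. Expand the Gram matrix of $\Theta-M-D(I+J)^{-1}$, which is positive semidefinite, and use $\norm{(I+J)^{-1}}\le1$.
\end{proof}

\section{Single-block Sensitivity}\label{sec:single}

We now show that a small block contributes no more to the sensitivity than it would in an ideal E-step, whatever the protocol does.

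\begin{theorem}\label{thm:block}
For every $\eps>0$ there is $m_0$ with the following property. For each $m\ge m_0$ there is $\kappa>0$ such that, for all large $d$, every protocol of length at most $\kappa d^2$ and every $j\ge1$ satisfy
\[
\Prob\Bigl(J_j\preceq s\bigl(\Psi(J)+\eps I\bigr)\Bigr)\ge1-e^{-\kappa d}.
\]
\end{theorem}

\begin{proof}
Fix $m$ and suppose that no such $\kappa$ exists. Then along a sequence $d\to\infty$ there are protocols of length $o(d^2)$, and a fixed $j$, for which the inequality fails with probability $e^{-o(d)}$. We will deduce $\eps\le Cs^{1/4}$, which is false for large $m$. We pass to subsequences freely.

\emph{Conditioning on failure.} Intersect the failure event with the event that the relations of Lemma~\ref{lem:typ} hold up to a tolerance tending to zero. If the tolerance decreases slowly enough, the intersection still has probability $e^{-o(d)}$. On it, $(J,J_j)$ lies in a bounded set. Cut this set into polynomially many cells of diameter $1/d$ and keep the most likely one. We obtain an event $E$, determined by $(\Theta,\Pi)$, with $\Prob(E)=e^{-o(d)}$. Uniformly on $E$, the relations of Lemma~\ref{lem:typ} hold with error $o(1)$, and
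\begin{equation}\label{eq:fail}
J\to B_0,\qquad c^\top J_jc\to s\lambda,\qquad\text{where}\quad\lambda\ge c^\top\Psi(B_0)c+\eps .
\end{equation}
Here the matrix $B_0$, the unit vector $c$ and the number $\lambda$ are deterministic.

Write $\Prob'$ and $\E'$ for probability and expectation given $E$. Any event of probability $e^{-\Omega(d)}$ under $\Prob$ is negligible under $\Prob'$. For the rest of this section $X,Z,G$ denote block $j$, and we number its rows $i=1,\dots,b$. Thus $b/d\to s$.

\emph{Two auxiliary observations.} Let $h=\sqrt d\,U_jc/\norm{U_jc}$, a function of $(\Theta,\Pi)$. With fresh standard Gaussian noises $N,N'$, put
\[
Y=\sqrt\omega\,\Theta+N,\qquad Y'=s^{1/4}h+N',
\]
where $\omega\in(0,\sqrt s]$ is chosen below. Because $E$ is determined by $(\Theta,\Pi)$, the joint density of $(\Theta,\Pi,X,Z,Y,Y')$ under $\Prob'$ has the form
\begin{equation}\label{eq:factor}
w(\Theta,\Pi,Y,Y')\cdot\mathbf 1\{X\in A_j(\Pi)\}\cdot\prod_{i=1}^b\nu(z_i)\exp\Bigl(-\tfrac12\norm{x_i-\Theta z_i/\sqrt d}^2\Bigr).
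\end{equation}
Let $\pi$ be the law of $\Theta$ under $\Prob'$ given $\cG=(\Pi,X,Z,Y,Y')$. By \eqref{eq:factor}, $\pi$ is a function of
\[
\cH=(\Pi,X^\top Z,Z,Y,Y').
\]
Let $M$ be the mean of $\pi$ and $\mathcal C$ its $dk\times dk$ covariance matrix. The standard identity for Gaussian observations, $\frac{d}{d\omega}\E'\tr\mathcal C=-\E'\tr\mathcal C^2$ (see \cite{Eld20,EM22}), gives $\int_0^{\sqrt s}\E'\tr\mathcal C^2\,d\omega\le\E'\norm\Theta_F^2\le2kd$. So we can choose $\omega$ with
\begin{equation}\label{eq:pin}
\E'\norm{\mathcal C}_F^2\le2kd/\sqrt s .
\end{equation}
Put $\tilde\Theta=\Theta-M$ and $V_d=\E'[\tilde\Theta^\top\tilde\Theta\mid\cG]/d$. Since $0\preceq V_d\preceq(1+o(1))I$, we may assume that $V_d$ converges in law to $I-Q$ for a random matrix $0\preceq Q\preceq I$.

\emph{Predicting a label.} Let $\cG_i$ be $\cG$ with the label $z_i$ removed. Define
\[
\hat\zeta_i=\E'[\ip c{z_i}\mid\cG_i],\qquad \varrho_d=\frac1b\sum_{i=1}^b\E'\hat\zeta_i^2 .
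\]
By Lemma~\ref{lem:predict} below, $\lambda\le(1+\sqrt s)^3\varrho_d+o(1)$. By Lemma~\ref{lem:label}, $\varrho_d\to\E\,c^\top F(Q)c$ along a subsequence. By Lemma~\ref{lem:overlap}, this limit is at most $c^\top\Psi(B_0)c+Cs^{1/4}$. As $\Psi$ is bounded, \eqref{eq:fail} gives $\eps\le Cs^{1/4}$.
\end{proof}

The four lemmas that follow use the notation of this proof. The first says that a large sensitivity makes the labels predictable.

\begin{lemma}\label{lem:predict}
$\lambda\le(1+\sqrt s)^3\varrho_d+o(1)$.
\end{lemma}

\begin{proof}
Let $\zeta=Zc\in\R^b$, and consider
\[
v=\frac{XY'}{s^{1/4}d}=\frac{Gh}d+\frac{Z\Theta^\top h}{d^{3/2}}+\frac{XN'}{s^{1/4}d}.
\]
On $E$ we have $\norm{U_jc}^2=(\lambda+o(1))b$ with $\lambda>0$, and $\norm{\Theta^\top U_j}=o(d)$. So $\norm{\Theta^\top h}=o(d)$, and the middle term has norm $o(1)$. The last term has mean zero given $\Theta$, $\Pi$ and the block. By the definition of $U_j$,
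\[
\E'\ip{Gh/d}{\zeta}=\E'\ip h{\Gamma_jc}/\sqrt d=\E'\norm{U_jc}.
\]
Thus $\E'\ip v\zeta=(1+o(1))\sqrt{\lambda b}$.

The bound $\Prob(\norm G>\sqrt d+\sqrt b+t)\le e^{-t^2/2}$ and $\Prob(E)=e^{-o(d)}$ imply $\E'\norm G^2\le((1+\sqrt s)^2+o(1))d$. Also $\norm X_F\le\sqrt b\,\norm G+O(\sqrt d)$ on $E$. Hence
\[
\E'\norm v^2\le\frac{\E'\norm G^2}d+\frac{\E'\norm X_F^2}{\sqrt s\,d^2}+o(1)\le(1+\sqrt s)^3+o(1).
\]
The vector $v$ is a function of each $\cG_i$. So $\E'\ip v\zeta=\E'\sum_iv_i\hat\zeta_i\le(\E'\norm v^2\cdot b\varrho_d)^{1/2}$, which proves the claim.
\end{proof}

The second says that the block and the auxiliary observations add little knowledge of $\Theta$.

\begin{lemma}\label{lem:overlap}
$\E\,c^\top F(Q)c\le c^\top\Psi(B_0)c+Cs^{1/4}$.
\end{lemma}

\begin{proof}
Let $\Prob_0$ be the law under which $\Theta$, the hint and the data follow $\Prob$, while $Y,Y'$ are independent standard Gaussians. Then
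\[
\KL(\Prob'\|\Prob_0)=\log\frac1{\Prob(E)}+\frac12\E'\bigl[\omega\norm\Theta_F^2+\sqrt s\,d\bigr]\le C\sqrt s\,d+o(d).
\]
Let $P$ project onto the column span of $M$, viewed as a function of $\cG$ and set to zero where $M$ is undefined. Let $W=U-\Theta+\Gamma_j-U_j$. Lemma~\ref{lem:vt}(a) applies under $\Prob_0$, conditionally on $(Y,Y')$. The entropy inequality $\E'f\le\KL(\Prob'\|\Prob_0)+\log\E_0e^f$ then gives $\E'\norm{PW}_F^2\le C\sqrt s\,d+o(d)$.

By the construction of $E$ we have $\E'\norm{\Gamma_j-U_j}_F^2\le2sR^2d$ and $\norm M_F^2\le2kd$. Therefore
\[
\E'\norm{M^\top(\Theta-U)}/d\le Cs^{1/4}+o(1).
\]
Apply Lemma~\ref{lem:vt}(b), where $\gamma=o(1)$ and $J\to B_0$ on $E$. Take conditional expectations given $\cG$ and pass to the limit. We find that $e=\max\{0,\lambda_{\max}(Q-q(B_0))\}$ satisfies $\E e\le Cs^{1/4}$. Finally, $F(Q)\preceq F(q(B_0)+eI)\preceq\Psi(B_0)+LeI$.
\end{proof}

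The third says that a typical sample looks like a random direction to $\pi$. It is the only lemma that uses the length of the protocol. From now on $i$ is uniform on $\{1,\dots,b\}$ and independent of everything else.

\begin{lemma}\label{lem:clt}
For every $\xi\in\R^k$, in probability under $\Prob'$,
\[
\E'\Bigl[\exp\bigl(\mathrm i\,\ip{\tilde\Theta\xi}{x_i}/\sqrt d\bigr)\Bigm|\cG,i\Bigr]-\exp(-\xi^\top V_d\,\xi/2)\to0 .
\]
\end{lemma}

\begin{proof}
We first couple $X$ with a Gaussian matrix that is independent of $\cH$. Let $P_Z$ project $\R^b$ onto the column span of $Z$, and let $G^\perp=(I-P_Z)G$. Under $\Prob$, given $\mathcal K=(\Theta,Y_0,Z,G^\top Z)$, the matrix $G^\perp$ has the standard Gaussian law $\mu_Z$ on the space of matrices annihilated by $P_Z$. Under $\Prob'$, its law given $\mathcal K$ has expected relative entropy at most $\log(1/\Prob(E))$ with respect to $\mu_Z$, by the chain rule. Conditioning further on $\Pi$ adds at most the length of the protocol. Conditioning then on $(Y,Y')$ changes nothing. The total is $o(d^2)$.

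Talagrand's inequality \cite{Tal96} states that $W_2^2(\mu,\mu_Z)\le2\KL(\mu\|\mu_Z)$ for all $\mu$, where $W_2$ is the quadratic Wasserstein distance. Apply it conditionally on $(\mathcal K,\Pi,Y,Y')$, which determines $\cH$, and add a fresh Gaussian component in the range of $P_Z$. This gives a standard Gaussian matrix $G'\in\R^{b\times d}$, independent of $\cH$, with $\E'\norm{(I-P_Z)(G-G')}_F^2=o(d^2)$.

Let $D=X-G'$. In probability, $\norm D=O(\sqrt d)$. Since $(I-P_Z)D=(I-P_Z)(G-G')$ and $P_ZD$ has rank at most $k$, we also have $\norm D_F=o(d)$ in probability.

Now let $\theta=\tilde\Theta\xi\in\R^d$. Under $\pi$ it is centered, and its covariance $\mathcal C_\xi$ satisfies $\norm{\mathcal C_\xi}_F\le\norm\xi^2\norm{\mathcal C}_F$, which is $O(\sqrt d)$ in probability by \eqref{eq:pin}. Define $\psi(x)=\E_\pi\exp(\mathrm i\ip\theta x/\sqrt d)$. The conditional expectation in the lemma is $\psi(x_i)$. We have $|\psi(x)-\psi(x')|^2\le(x-x')^\top\mathcal C_\xi(x-x')/d$. Writing $g'_l$ for the rows of $G'$, we get
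\[
\frac1b\sum_{l=1}^b|\psi(x_l)-\psi(g'_l)|^2\le\frac{\tr(\mathcal C_\xi D^\top D)}{bd}\le\frac{\norm{\mathcal C_\xi}_F\,\norm D\,\norm D_F}{bd}\to0
\]
in probability.

It remains to treat $\psi(g'_i)$. With $\theta'$ an independent copy of $\theta$ under $\pi$,
\[
\E'[\psi(g'_i)\mid\cH]=\E_\pi e^{-\norm\theta^2/2d},\qquad\E'[|\psi(g'_i)|^2\mid\cH]=\E_{\pi\otimes\pi}e^{-\norm{\theta-\theta'}^2/2d}.
\]
Here $\ip\theta{\theta'}/d\to0$ in probability, because $\E_{\pi\otimes\pi}\ip\theta{\theta'}^2=\norm{\mathcal C_\xi}_F^2$. Moreover,
\[
\norm\theta^2=\norm{\Theta\xi}^2-\norm{M\xi}^2-2\ip{M\xi}\theta .
\]
The first term is $d\norm\xi^2+o(d)$ on $E$, and the second is constant under $\pi$. The third is centered, with variance at most $4\norm{M\xi}^2\norm{\mathcal C_\xi}_F$, which is $O(d^{3/2})$ in probability. So $\norm\theta^2/d$ differs from its mean $\xi^\top V_d\,\xi$ by $o(1)$ in probability. Thus, given $\cH$, the variable $\psi(g'_i)$ has mean $\exp(-\xi^\top V_d\,\xi/2)+o(1)$ and variance $o(1)$.
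\end{proof}

The last lemma identifies the channel through which a label is seen.

\begin{lemma}\label{lem:label}
Along a subsequence, $\varrho_d\to\E\,c^\top F(Q)c$.
\end{lemma}

\begin{proof}
Put $u_i=\Theta^\top g_i/\sqrt d$ and $a_i=M^\top x_i/\sqrt d-z_i$. The vector $a_i$ is a function of $(\cG,i)$, and on $E$
\begin{equation}\label{eq:ua}
u_i=a_i+\tilde\Theta^\top x_i/\sqrt d+o(1).
\end{equation}
Let $p_i$ be the law of $z_i$ given $\cG_i$ under $\Prob'$, and let $\rho_i(z')=p_i(z')/p_i(z_i)$ for $z'$ in the support of $\nu$. By \eqref{eq:factor}, with $\Delta=z'-z_i$,
\begin{equation}\label{eq:ratio}
\rho_i(z')=\frac{\nu(z')}{\nu(z_i)}\,\E'\Bigl[\exp\bigl(\ip\Delta{u_i}-\norm{\Theta\Delta}^2/2d\bigr)\Bigm|\cG,i\Bigr].
\end{equation}
If $\nu$ has $n_\nu$ atoms, then
\begin{equation}\label{eq:mass}
\E'\sum_{z'}\rho_i(z')=\E'\frac1{p_i(z_i)}\le n_\nu .
\end{equation}

Under $\Prob$ and given $\Theta$, the pairs $(z_l,u_l)$ are independent with law $\nu\otimes\N(0,\Theta^\top\Theta/d)$. By Hoeffding's inequality their empirical law converges under $\Prob'$, in probability, to $\nu\otimes\N(0,I)$. The matrix $V_d$ does not depend on the random index $i$. Hence $(z_i,u_i)$ has limit law $\nu\otimes\N(0,I)$ and is asymptotically independent of $V_d$.

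The vector $u_i-a_i$ is tight by \eqref{eq:ua}, since $\norm{X\tilde\Theta}_F^2/bd=O(1)$ in probability. The vector $\rho_i$ is tight by \eqref{eq:mass}. So along a subsequence $(z_i,u_i,a_i,V_d,\rho_i)$ converges in law to some $(z,u,a,I-Q,\rho)$. Lemma~\ref{lem:clt} and \eqref{eq:ua} give
\[
e^{-\norm\xi^2/2}=\E[e^{\mathrm i\ip\xi u}\mid z,Q]=e^{-\xi^\top(I-Q)\xi/2}\,\E[e^{\mathrm i\ip\xi a}\mid z,Q].
\]
Therefore, given $Q$, the vectors $z\sim\nu$ and $a\sim\N(0,Q)$ are independent.

By Fourier inversion, Lemma~\ref{lem:clt} also shows that $\E'[\phi(u_i-a_i)\mid\cG,i]-\int\phi\,d\N(0,V_d)\to0$ in probability for every smooth, compactly supported $\phi$. Approximate $e^{\ip\Delta\cdot}$ from below by such functions in \eqref{eq:ratio}. In the limit, almost surely and with $\Delta=z'-z$,
\[
\rho(z')\ge\frac{\nu(z')}{\nu(z)}\exp\bigl(\ip\Delta a-\Delta^\top Q\Delta/2\bigr).
\]
Sum over $z'$ and take expectations. The right side gives exactly $n_\nu$. The left side gives at most $n_\nu$, by \eqref{eq:mass} and Fatou's lemma. So equality holds almost surely, which means that $\rho(z')$ is proportional to $\nu(z')\exp(\ip{z'}{Qz+a}-z'^\top Qz'/2)$. The bounded variable $\hat\zeta_i$ therefore converges in law to $\ip c{\eta_Q(Qz+a)}$, whose second moment is $\E\,c^\top F(Q)c$.
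\end{proof}

\section{Multi-pass Lower Bound}\label{sec:multi}

We prove the lower bound for a lenient loss, so that it does not rest on an ambiguity of signs or of the order of the components. The algorithm outputs any subspace of dimension $o(d)$. If $P$ is the orthogonal projection onto it, the error is
\[
\Err=\Theta^\top(I-P)\Theta/d .
\]
Any estimate $\hat\Theta$ with columns in that subspace has $(\Theta-\hat\Theta)^\top(\Theta-\hat\Theta)/d\succeq\Err$.

\begin{theorem}\label{thm:lower}
Fix $\nu$, $\alpha>0$, $\delta\ge0$ and $\eps>0$. Consider any sequence of algorithms with $T$ passes and $S\ge1$ bits such that $TS=o(d^2)$. With probability $1-e^{-\Omega(d)}$:
\begin{itemize}
\item[(a)] if $T$ does not depend on $d$, then $\Err\succeq(I+B(T))^{-1}-\eps I$;
\item[(b)] in all cases, $\Err\succeq(I+B^*_\delta)^{-1}-\eps I$.
\end{itemize}
\end{theorem}

\begin{proof}
Our bounds are uniform over protocols, so we may fix the random string. Take $\eps_1>0$ and $m\ge m_0(\eps_1)$. Each time the algorithm finishes a block, that block writes the memory state on the blackboard. This is a protocol of length $mTS=o(d^2)$, made of $mT$ \emph{rounds}. Let $J^{(t)}$ be the matrix $J$ for the first $t$ rounds. Let $D_t$ be the matrix $J_j$ for the first $t$ rounds, where $j$ is the block read in round $t$. A block's matrix is zero before it writes and changes only when it writes. Hence
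\[
J^{(t)}=\delta I+\sum_{u=(t-m)_++1}^{t}D_u .
\]

Apply Theorem~\ref{thm:block} and Lemma~\ref{lem:typ} to each of the $mT=o(d^2)$ prefixes. With probability $1-e^{-\Omega(d)}$, for all $t$,
\[
D_t\preceq s\bigl(\Psi(J^{(t)})+\eps_1I\bigr)\qquad\text{and}\qquad0\preceq D_t\preceq2sR^2I .
\]
The second bound gives $J^{(t)}\preceq J^{(t-1)}+2sR^2I$. Inserting this in the first,
\begin{equation}\label{eq:step}
D_t\preceq s\Psi(J^{(t-1)})+s(\eps_1+2LsR^2)I .
\end{equation}
With $\delta'=\delta+\alpha(\eps_1+2LsR^2)$ we obtain
\[
J^{(t)}\preceq\delta'I+s\sum_{u=(t-m)_+}^{t-1}\Psi(J^{(u)}).
\]
Since $\Psi$ is monotone, induction gives $J^{(t)}\preceq\beta^{\delta'}_t$ for all $t$.

The output $P$ is a function of the final transcript and has rank $o(d)$. Lemma~\ref{lem:vt}(a) and Markov's inequality show that $\norm{P(\Theta-U)}_F/\sqrt d$ exceeds any fixed positive number with probability $e^{-\Omega(d)}$. Now use Lemma~\ref{lem:vt}(b) with $M=P\Theta$, together with Lemma~\ref{lem:typ}. With probability $1-e^{-\Omega(d)}$,
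\[
\Err\succeq(I+J^{(mT)})^{-1}-\tfrac\eps2I\succeq(I+\beta^{\delta'}_{mT})^{-1}-\tfrac\eps2I .
\]
Both claims follow from \eqref{eq:reclimit} by taking $\eps_1$ small and $m$ large.
\end{proof}

\begin{remark}[Communication and Matrix-Vector Products]
Part (b) holds for every protocol of length $o(d^2)$, once the constant $m$ is large enough in terms of $\eps$. Indeed, treat each bit as a round. Then \eqref{eq:step} holds for the block that writes, and by induction $J_j\preceq s\Psi(B^\infty_{\delta'})+s(\eps_1+2LsR^2)I$ for all $j$ at all times. A product of the data matrix or its transpose with a unit vector costs $O(d\log d)$ bits at inverse polynomial accuracy. So the bound also applies to algorithms with unlimited memory and time that make $o(d/\log d)$ such products, chosen adaptively.
\end{remark}

\section{An Illustration of the Hard Phase}\label{sec:gap}

In this section the start is cold, $\delta=0$, and the mixture is centered, $\E z=0$. Then $\Psi(0)=0$, so $B(T)=0$ for every $T$ and every $\alpha$. With $O(d)$ samples and $o(d^2)$ bits, no fixed number of passes learns anything. This includes the balanced mixture of \cite{DTZ17}, where $\nu$ is uniform on $\pm r$. Below the spectral threshold, many passes do not help either.

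\begin{corollary}\label{cor:ks}
If $\alpha\norm\Lambda^2<1$, then every algorithm with $TS=o(d^2)$ has $\norm{P\Theta}_F^2/d\to0$ in probability.
\end{corollary}

\begin{proof}
For small $t>0$, Taylor expansion gives $\eta_{tI}(a)=\Lambda a+O(t+\norm a^2)$. With $a=tz+\sqrt t\,g$ this yields $F(tI)=t\Lambda^2+O(t^{3/2})$. Since $q(tI)\preceq tI$, there is $\sigma>0$ such that $\alpha\Psi(tI)\preceq(1-\sigma)tI$ for all small $t$. By monotonicity $B^\infty_{\sigma t}\preceq tI$, so $B^*_0=0$. Apply Theorem~\ref{thm:lower}(b).
\end{proof}

The threshold is sharp. When $\alpha\norm\Lambda^2>1$, the sample covariance has outlying eigenvalues whose eigenvectors correlate with $\Theta$ \cite{BN12}. The power method, which is the bootstrapping phase of \cite{DTZ17}, finds such a vector in $O(\log d)$ passes.

For $k$ components of equal weight, with labels $r(e_a-\mathbf 1/k)$, the threshold is $n=k^2d/r^4$. This is the Kesten--Stigum threshold of \cite{LDB+16}. For large $k$, exhaustive search can succeed below it \cite{BMV+18}. Two components of unequal weight already show the gap in its extreme form.

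\begin{theorem}\label{thm:gap}
For every $\eps>0$ there are a centered mixture of two Gaussians, with $k=1$, and a ratio $\alpha$ such that, with probability tending to one:
\begin{itemize}
\item a one-pass algorithm with $O(d^2)$ bits finds $\hat\Theta$ with $\norm{\hat\Theta-\Theta}\le\eps\norm\Theta$;
\item any algorithm with $TS=o(d^2)$ has $\norm{P\Theta}=o(\norm\Theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a small $p>0$, and put $r=p^{-1/8}$ and $\alpha=1/p$. Let $z=r(1-p)$ with probability $p$, and $z=-rp$ otherwise. Then $\alpha\Lambda^2\le p^{1/2}<1$, so the second claim is Corollary~\ref{cor:ks}.

For the first claim, round every entry of every sample to a multiple of $\sqrt p$, independently and without bias. The entries have bounded mean square, so with high probability they fit in $O(d^2)$ bits. With high probability the $n\times d$ matrix of rounding errors has norm at most $C_0\sqrt d$, where $C_0$ is absolute.

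For each set $A$ of $d$ indices, let $\hat\Theta_A$ be the sum of the stored samples in $A$, divided by $r\sqrt d$. Output the longest $\hat\Theta_A$. We have $\hat\Theta_A=t_A\Theta+e_A$, where $t_A=\sum_{i\in A}z_i/(rd)\in[-p,1]$. There are at most $(e/p+o(1))^d$ sets. Gaussian concentration and a union bound give $\norm{e_A}\le\vartheta\sqrt d$ for all $A$, where
\[
\vartheta=\bigl(1+C_0+2\sqrt{\log(e/p)}\bigr)/r .
\]
The rare component has $d+o(d)$ samples, so some $A$ has $t_A\ge1-p-o(1)$. The chosen set therefore has $|t_A|\ge1-p-2\vartheta-o(1)$, and for small $p$ this forces $t_A>0$. Its relative error is at most $p+3\vartheta+o(1)$, and $p+3\vartheta\to0$ as $p\to0$.
\end{proof}

In particular, the condition $TS=o(d^2)$ in Theorem~\ref{thm:lower} cannot be weakened to $TS=O(d^2)$.

\section{Corrected EM}\label{sec:em}

It remains to attain the bound of Theorem~\ref{thm:lower}(a). Fix $m$, write $\beta_t=\beta^\delta_t$, and let $Q_t=q(\beta_{t-1})$. Cut the stream into $m$ consecutive blocks, with sizes drawn from the uniform multinomial distribution. The algorithm keeps a soft label $\hat z_i\in\R^k$ for each sample, initially zero. It starts from $M^1=\sqrt\delta\,Y_0/(1+\delta)$. In round $t=1,\dots,mT$ it reads the next block and does the following.
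\begin{itemize}
\item (E-step) For each sample $i$ of the block, set
\[
\hat z_i\leftarrow\eta_{Q_t}\Bigl((M^t)^\top x_i/\sqrt d-(I+\beta_{t-1})^{-1}\hat z_i\Bigr).
\]
\item (M-step) Set $M^{t+1}=(\sqrt\delta\,Y_0+H^t)(I+\beta_t)^{-1}$, where
\[
H^t=\frac1{\sqrt d}\sum_{i=1}^nx_i\hat z_i^\top-s\sum_{u=(t-m)_++1}^{t}M^u\bigl(\Lambda-F(Q_u)\bigr).
\]
\end{itemize}
The output is $\hat\Theta=M^{mT+1}$. The subtracted terms are the Onsager corrections of AMP. For example, the one in the E-step removes the influence of $x_i$ on the current means. When $\nu$ is uniform on $\pm r$ we have $\eta_Q(a)=r\tanh(ra)$, the nonlinearity of the EM update in \cite{DTZ17}.

\begin{theorem}\label{thm:upper}
For all $\nu,\alpha,\delta,T$ and $\eps>0$ there is $m$ such that corrected EM uses $T$ passes and $O(d\log d)$ bits and, with probability tending to one,
\[
\Bigl\|\frac{(\Theta-\hat\Theta)^\top(\Theta-\hat\Theta)}d-(I+B(T))^{-1}\Bigr\|\le\eps .
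\]
\end{theorem}

We use the state evolution theorem for AMP \cite{BM11,JM13}, in its form for low-rank models with side information and dependence on all earlier iterates (see \cite{CMW20}). Here $X$ and $Z$ contain all $n$ rows.

\begin{lemma}[State Evolution]\label{lem:se}
Give the samples i.i.d.\ tags from a finite set, independent of everything else. Let $M^t$ be obtained by applying a fixed function to each row of $(Y_0,H^1,\dots,H^{t-1})$. Let $\hat Z^t$ be obtained by applying a fixed function to each row of $(\mathrm{tags},A^1,\dots,A^t)$. Suppose that these functions are smooth and Lipschitz, and that
\[
A^t=XM^t/\sqrt d-\sum_{u<t}\hat Z^uC_{tu}^\top,\qquad H^t=X^\top\hat Z^t/\sqrt d-\sum_{u\le t}M^uD_{tu}^\top .
\]
Then for fixed $t$ the empirical laws of the rows of $(\Theta,Y_0,H^1,\dots,H^t)$ and of $(Z,\mathrm{tags},A^1,\dots,A^t)$ converge in $W_2$, in probability. With lower case letters for the limiting rows, the limits and the coefficients are defined recursively by
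\[
a^t=\E[m^t\theta^\top]z+\xi^t,\qquad h^t=\alpha\E[\hat z^tz^\top]\theta+\chi^t,\qquad C_{tu}=\E\frac{\partial m^t}{\partial h^u},\qquad D_{tu}=\alpha\E\frac{\partial\hat z^t}{\partial a^u}.
\]
Here $(\xi^t)$ and $(\chi^t)$ are centered Gaussian sequences, independent of $(z,\mathrm{tag})$ and of $(\theta,y_0)$ respectively, with covariances $\E[m^t(m^u)^\top]$ and $\alpha\E[\hat z^t(\hat z^u)^\top]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The samples are exchangeable, so we may treat the block indices as i.i.d.\ uniform tags. In Lemma~\ref{lem:se} take $m^t=(I+\beta_{t-1})^{-1}(\sqrt\delta\,y_0+h^{t-1})$, with $h^0=0$. Take $\hat z^t=\eta_{Q_u}(a^u)$, where $u\le t$ is the last round in which the tagged block was read, and $\hat z^t=0$ if it has not been read.

We claim that $\sqrt\delta\,y_0+h^t$ equals $\beta_t\theta$ plus independent $\N(0,\beta_t)$ noise. This is true for $t=0$. Suppose that it holds before time $t$. Then for $u\le t$ we have $\E[m^u\theta^\top]=\E[m^u(m^u)^\top]=Q_u$, so $(z,a^u)$ has the law of $(z,Q_uz+Q_u^{1/2}g)$. As $\eta_{Q_u}$ is the posterior mean for this channel,
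\[
\alpha\E[\hat z^tz^\top]=\alpha\E[\hat z^t(\hat z^t)^\top]=s\sum_{u=(t-m)_++1}^tF(Q_u)=\beta_t-\delta I .
\]
This proves the claim at time $t$.

The only nonzero $C_{tu}$ is $C_{t,t-1}=(I+\beta_{t-1})^{-1}$. The Jacobian of $\eta_Q$ is the posterior covariance, so $D_{tu}=s(\Lambda-F(Q_u))$ for $t-m<u\le t$, and $D_{tu}=0$ otherwise. The iteration of Lemma~\ref{lem:se} is thus exactly corrected EM. By the claim, its error matrix converges to $(I+\beta_{mT})^{-1}$. By \eqref{eq:reclimit} this is within $\eps/2$ of $(I+B(T))^{-1}$ for large $m$.

In each round only the soft labels of the current block change, so $\sum_ix_i\hat z_i^\top$ can be updated while that block is read. The algorithm stores this sum, the soft labels and the last $m$ matrices $M^u$, which is $O(d)$ numbers in all. It makes a constant number of rounds, each with Lipschitz constant polynomial in $d$ with high probability. So $O(\log d)$ bits per number suffice.
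\end{proof}

Since $B(T)\to B^\infty_\delta$, Theorem~\ref{thm:upper} also matches Theorem~\ref{thm:lower}(b) whenever $B^\infty_\delta=B^*_\delta$. This covers all but countably many $\delta$, as well as the setting of Corollary~\ref{cor:ks}. In the remaining cases, such as a cold start above the spectral threshold, the algorithm must first escape a fixed point. Spectral initialization is the usual remedy \cite{MV21}. We do not prove that $B^*_\delta$ can be reached in all such cases.

\end{document}
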